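# Free-fermionic tomography under local noise: Hardness and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-fermionic states can be learned efficiently from their correlation matrix, even if the preparation is slightly imperfect. On a qubit device, however, noise acts on every qubit and takes the state far from its target. Does efficient tomography survive? We study this question in the Jordan–Wigner encoding, in the worst case and with known noise. Polynomially many copies always suffice to find a free-fermionic state that explains the noisy data, so the issue is computational. Assuming that learning parity with noise (LPN) is hard for quantum computers, we classify all invertible single-qubit channels: such a state can be found in polynomial time if and only if the channel is dephasing in the computational basis, followed by a unitary. For possibly mixed states on $n$ qubits and depolarizing noise of rate $p\le1/2$, we locate the threshold: polynomial time suffices if $np=O(\log n)$, but not if $np/\log n\to\infty$. This lower bound assumes that sparse noisy parities are hard, and it is unconditional for algorithms that only query single-copy expectation values. For explicit ranges of inverse-polynomial noise rates, recovering the noiseless state is LPN-hard for noisy matchgate circuits, and at least as hard as the dihedral coset problem for Slater determinants. In contrast, after a small random perturbation, every pure free-fermionic state can be recovered in polynomial time under any fixed invertible single-qubit noise.

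## I. Introduction

Few families of highly entangled states can be both simulated and learned efficiently. Free-fermionic states, also called fermionic Gaussian states, are among the most important. They include Hartree–Fock states, mean-field superconductors and the outputs of matchgate circuits [1], which makes them natural benchmarks for quantum devices.

Their tomography is well understood in the absence of noise [2–5]. Bittel, Mele, Eisert and Leone [3] proved that the trace distance between two such states is controlled linearly by the distance between their correlation matrices. Estimating this matrix therefore suffices to learn the state. They also showed that accuracy $\varepsilon$ remains achievable when the prepared $n$-mode state is $O(\varepsilon/n)$-close to a free-fermionic one, and they asked whether more error can be tolerated.

On a qubit processor, errors occur at some rate *per qubit*. The prepared state then has vanishing fidelity with its target as $n$ grows, so a guarantee based on global closeness does not apply. Moreover, most entries of the correlation matrix are expectation values of long Jordan–Wigner strings, which local noise damps exponentially. This defeats the usual estimator, but it does not show that learning is hard. Wick's theorem relates these entries to observables of small weight, and information that the noise has erased is not needed to explain the data. We therefore ask: *given locally noisy copies of a free-fermionic state, can one efficiently find a free-fermionic state that accounts for them?*

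In this work, we answer this question for every invertible single-qubit channel, assuming the quantum hardness of LPN. If the channel keeps $|0\rangle$ and $|1\rangle$ perfectly distinguishable, the task is easy. For every other such channel, however close to the identity, it is intractable in the worst case (Theorem 1). The hard states are pure, polynomially many noisy copies identify them, and the learner may use a noiseless quantum computer and collective measurements.

We then let the noise decrease with the system size. For mixed states under depolarizing noise, efficiency ends when the expected number of errors per copy exceeds order $\log n$, assuming that sparse noisy parities are hard (Theorem 2). For algorithms based on expectation values, we prove this threshold, and a stretched-exponential lower bound for pure states, without assumptions (Theorems 2 and 3). At inverse-polynomial noise rates, we also give conditional hardness results for recovering Slater determinants and outputs of noisy matchgate circuits (Theorems 4 and 5).

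The main tool is a free-fermionic encoding that turns weak local noise into a nearly perfect measurement. A fermion shared by two sites acquires a Jordan–Wigner sign that records the parity of everything between them. Many nested fermions produce many such records. Enough records survive for the learner to read the parity, and enough leak for the environment to measure it. The learner is left with essentially classical data, which can be made to contain an LPN instance by a construction of Nietner [6].

Finally, we show that the hard instances are exceptional. Under a nondegeneracy condition, observables on four qubits determine the entire correlation matrix stably. Every pure free-fermionic state meets this condition, with high probability, after a small random perturbation (Theorem 6).

Section II fixes the setting. Section III presents the encoding, Section IV the hardness results, and Section V the algorithm. Sections VI and VII discuss earlier work and open problems. All proofs are in the Supplemental material.

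## II. Preliminaries

We consider $n$ qubits with Majorana operators
$$\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j,\qquad \gamma_{2j}=Z_1\cdots Z_{j-1}Y_j,$$
and creation operators $c_j^\dagger=(\gamma_{2j-1}-i\gamma_{2j})/2$. The correlation matrix of a state $\rho$ has entries $\Gamma(\rho)_{ab}=-\frac i2\mathrm{Tr}(\rho[\gamma_a,\gamma_b])$.

A unitary is free-fermionic if it acts on the Majorana operators by a matrix in $\mathrm O(2n)$. Free-fermionic states are the images of diagonal product states under such unitaries. A Slater determinant is a pure state obtained by applying linear combinations of creation operators to the vacuum. For free-fermionic $\rho$ and $\sigma$, Theorem 1 of Ref. [3] states that
$$\|\rho-\sigma\|_1\le\tfrac12\|\Gamma(\rho)-\Gamma(\sigma)\|_1. \tag{1}$$

Let $\mathcal N$ be a channel from one qubit to one qubit, and write $\mathcal N_n=\mathcal N^{\otimes n}$. We call $\mathcal N$ *invertible* if it is invertible as a linear map. Examples are incomplete amplitude damping and the depolarizing channel
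$$\mathcal D_p(\rho)=(1-p)\rho+p\,\mathrm{Tr}(\rho)I/2,\qquad p<1.$$
All noise parameters are known and efficiently computable.

**Problem 1 (Tomography under local noise).** Given copies of $\mathcal N_n(\rho)$ for an unknown free-fermionic state $\rho$, output the correlation matrix of a free-fermionic state $\sigma$ that meets the chosen goal with probability at least $2/3$:

- **Fitting:** $\|\mathcal N_n(\sigma)-\mathcal N_n(\rho)\|_1\le\varepsilon$.
- **Recovery:** $\|\sigma-\rho\|_1\le\varepsilon$.

Recovery implies fitting. Recovery may need exponentially many copies simply because the noise erases information, but fitting never does.

**Proposition 1 (Few copies suffice).** For every $\mathcal N$, fitting is possible with $\mathrm{poly}(n,1/\varepsilon)$ copies and unbounded computation.

We call a family of $2^{\mathrm{poly}(n)}$ states *separated* if their noisy versions are at pairwise trace distance $\Omega(1)$. Polynomially many copies identify a member of such a family. All our hardness results for recovery concern separated families.

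**Hardness assumptions.** A noisy parity sample with secret $s\in\{0,1\}^k$ is a pair $(x,\ s\cdot x+e\bmod 2)$. The bits of $x$ are independent and equal $1$ with probability $q$, and $e$ is an independent bit that equals $1$ with probability $1/4$. We write $P_s$ for this distribution and take $q=1/2$ unless stated otherwise.

In the following assumptions, parity samples are classical and algorithms are quantum. To *find* $s$ means to output it with probability at least $1/2$, for every admissible $s$.

- **LPN.** No polynomial-time algorithm finds $s$. The algorithm of Ref. [7] takes time $2^{O(k/\log k)}$.
- **Sparse secrets.** There is no constant $C$ such that, for every fixed $w$, secrets of weight $w$ can be found in time $O_w(k^C)$. Known algorithms take time $k^{\Omega(w)}$ [8].
- **Dihedral cosets.** No $\mathrm{poly}(k)$-time algorithm finds $s\in\mathbb Z_M$, with $M=2^{k+1}$, from states $(|0,v\rangle+|1,v+s\rangle)/\sqrt2$ with independent uniform $v$. The best known algorithms are subexponential [9], and the problem is linked to worst-case lattice problems [10].

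Our unconditional bounds concern *statistical queries* [11]. Here the algorithm adaptively chooses single-copy observables $O$ with $\|O\|_\infty\le1$. It receives their expectation values in the noisy state, up to an adversarial error $\tau$ called the tolerance. Its computation is unrestricted, and it may output any state. Estimating the correlation matrix, with or without rescaling for the noise, is an algorithm of this kind.

## III. Local noise as a measurement

Divide a line of qubits into $r$ consecutive intervals, which we call *islands*. Surround each island by $\ell$ nested pairs of new qubits, with one qubit of each pair on either side. Define
$$|\Psi_b\rangle=\frac{|10\rangle+(-1)^b|01\rangle}{\sqrt2}.$$
Let $V$ be the isometry that acts on each island by
$$|w\rangle\longmapsto|w\rangle\otimes|\Psi_{|w|\bmod 2}\rangle^{\otimes\ell}, \tag{2}$$
where $|w|$ is the Hamming weight. Any unused qubits are set to $|0\rangle$.

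Equation (2) copies a bit many times, which looks like a task for interacting gates. The Jordan–Wigner signs perform it without interactions.

**Lemma 1 (Free-fermionic fan-out).** The isometry $V$ maps pure free-fermionic states to pure free-fermionic states, and Slater determinants to Slater determinants.

The coherence that survives the noise on one pair is
$$\mu(\mathcal N)=\big\|(\mathcal N\otimes\mathcal N)(|\Psi_0\rangle\langle\Psi_1|)\big\|_1.$$
Let $\Delta$ be the channel that measures the parity of every island and discards the outcomes.

**Lemma 2 (Weak noise measures the parities).** For every state $\omega$ of the islands,
$$\big\|\mathcal N_n(V\omega V^\dagger)-\mathcal N_n(V\Delta(\omega)V^\dagger)\big\|_1\le r\,\mu(\mathcal N)^\ell. \tag{3}$$
Moreover, $\mu(\mathcal N)<1$ unless $\mathcal N(|0\rangle\langle0|)$ and $\mathcal N(|1\rangle\langle1|)$ are orthogonal. For depolarizing noise, $\mu(\mathcal D_p)=1-p$.

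For single-qubit islands, a noisy encoded copy is thus worth no more than one computational-basis sample of $\omega$, up to the error in Eq. (3). This holds whatever measurement the learner performs. If $\mathcal N$ is invertible, the sample can also be read back from the surviving pairs.

## IV. Hardness of tomography

**Classification of noise channels.** The exceptional case of Lemma 2 is precisely the case in which Jordan–Wigner strings can be measured without loss. This gives our main result.

**Theorem 1 (Dichotomy for single-qubit noise).** Fix an invertible single-qubit channel $\mathcal N$.

1. If $\mathcal N(|0\rangle\langle0|)$ and $\mathcal N(|1\rangle\langle1|)$ are orthogonal, every free-fermionic state can be recovered in time $\mathrm{poly}(n,1/\varepsilon)$ with single-qubit measurements.
2. Otherwise, assuming LPN, there is a separated family of pure free-fermionic states on which no polynomial-time quantum algorithm achieves fitting with $\varepsilon=n^{-2}$, or recovery with $\varepsilon=1/20$.

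The first case consists of the dephasing channels in the computational basis, followed by a unitary. The second contains depolarizing noise and amplitude damping of any strength strictly between $0$ and $1$.

The hardness depends on the encoding. In the Bravyi–Kitaev encoding [12], each Majorana operator has weight $O(\log n)$, and every fixed invertible channel can be compensated at polynomial cost (Lemma S2). The same fermionic states under the same qubit noise are therefore easy to learn in one encoding and, assuming LPN, hard in the other.

**The tolerable amount of noise.** We next allow the rate to depend on $n$.

**Theorem 2 (Sharp threshold).** Consider possibly mixed free-fermionic states under depolarizing noise of rate $p=p(n)\le1/2$.

1. Recovery is possible in time $e^{4np}\,\mathrm{poly}(n,1/\varepsilon)$, which is polynomial if $np=O(\log n)$.
2. If $np/\log n\to\infty$, fitting with $\varepsilon=n^{-2}$ is impossible with polynomially many statistical queries of inverse-polynomial tolerance. Under the sparse-secrets assumption, it is impossible for every polynomial-time quantum algorithm.

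Under that assumption, simply rescaling the measured correlation matrix already covers the whole range in which efficient worst-case learning is possible. Further above the threshold, we obtain stronger bounds that hold for pure states.

**Theorem 3 (Quantitative bounds for pure states).** There is a constant $c>0$ such that the following holds for pure free-fermionic states under depolarizing noise, whenever $p\le1/2$ and $np$ is sufficiently large.

1. Fitting with $\varepsilon=1/5$ from statistical queries of tolerance at least $2^{-c\sqrt{np}}$ requires at least $2^{c\sqrt{np}}$ queries.
2. An algorithm that achieves fitting with $\varepsilon=n^{-2}$ from $m$ copies finds LPN secrets of length $\lfloor c\,np/\log(mn)\rfloor$. It does so from $m$ samples, with $m\,\mathrm{poly}(n)$ additional time.

**Slater determinants.** The states behind Theorem 1 do not conserve particle number. At inverse-polynomial rates, recovery is also hard for very simple number-conserving states.

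**Theorem 4 (Hardness for Slater determinants).** Fix $0<\alpha<1$ and consider depolarizing noise of rate $p=n^{-\alpha}$. Under the dihedral-coset assumption, no polynomial-time quantum algorithm recovers Slater determinants with $\varepsilon=1/10$. This holds for a separated family whose orbitals occupy known, disjoint pairs of sites, so that only their phases are unknown.

**Noise during the circuit.** The obstruction persists if errors occur throughout the preparation.

**Theorem 5 (Hardness for noisy matchgate circuits).** Fix $0<\alpha<2$ and let $p=n^{-\alpha}$. Consider nearest-neighbor matchgate circuits of depth at most $n$ on a known computational-basis input, with $\mathcal D_p$ acting on every qubit after every layer. Assuming LPN, no polynomial-time quantum algorithm recovers the noiseless output with $\varepsilon=1/20$ from copies of the noisy output. This holds for a separated family.

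**Other hypotheses.** One might hope to avoid Theorem 1 by describing the noisy state without a correlation matrix. We exclude this under a further assumption, in the spirit of Ref. [13]:

- **Sparse equations.** For $q=(\log k)^2/k$, no algorithm finds $s$ from $\mathrm{poly}(k)$ samples in time $2^{O(\log^3k)}$.

**Proposition 2 (Arbitrary preparation circuits).** Let $\mathcal N$ be as in case 2 of Theorem 1. Under the sparse-equations assumption, no polynomial-time quantum algorithm, given copies of $\mathcal N_n(\psi)$ for an arbitrary pure free-fermionic $\psi$, outputs with probability $2/3$ a quantum circuit that prepares $\mathcal N_n(\psi)$ up to trace-norm error $n^{-2}$.

## V. Efficient tomography of generic states

For $b\ge a+3$, let $B_{ab}$ be the $3\times3$ block of $\Gamma(\rho)$ with rows $a,a+1,a+2$ and columns $b,b+1,b+2$. We call $\rho$ *$\nu$-nondegenerate* if $|\det B_{ab}|\ge\nu$ for all these blocks.

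The entries of $B_{ab}$ may involve long strings. In its $2\times2$ minors, however, the strings cancel, and these minors determine an invertible $3\times3$ matrix up to sign. Overlapping blocks then fix the signs.

To perturb a state, let $H(u)=I-2uu^T/|u|^2$ and apply the free-fermionic unitary associated with
$$Q=\prod_{t=1}^6H(u_t)H(u_t+\vartheta w_t), \tag{4}$$
where $u_t,w_t\in\mathbb R^{2n}$ are independent standard Gaussian vectors and $0<\vartheta\le1$.

**Theorem 6 (Recovery from four-qubit observables).** Fix an invertible single-qubit channel and let $n\ge4$.

1. Every $\nu$-nondegenerate free-fermionic state can be recovered in time $\mathrm{poly}(n,1/\nu,1/\varepsilon)$, measuring at most four qubits of each copy.
2. For every pure free-fermionic state, the perturbation (4) changes the state by $O(\vartheta)$ in expected trace norm. With probability at least $1-\delta$, the perturbed state is $\nu$-nondegenerate with $\nu=(\vartheta\delta/n)^{O(1)}$.

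The algorithm does not need to know $Q$. It recovers even those correlations whose direct signal has been damped exponentially.

## VI. Related works

Efficient tomography of free-fermionic states was developed in Refs. [2,3], among others. Recent work determines its sample complexity for collective [4] and single-copy [5] measurements. Ref. [14] gives algorithms and hardness results for finding the Slater determinant closest to an arbitrary state. In our setting the target is exactly free-fermionic, and the noise is independent and known.

The closest earlier result is due to Nietner [6], who proved that the *occupation-number distributions* of free-fermionic states are LPN-hard to learn. The unencoded states $\chi_s$ below are a version of his construction. The step from evaluating probabilities to finding the secret goes back to Kearns et al. [15]. As Ref. [6] emphasizes, that hardness disappears once other measurements are allowed. Lemmas 1 and 2 show that local noise can enforce the restriction on measurements while preserving the information in the samples.

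Stabilizer states are known to give hard learning problems in the presence of noise [16,17]. Their noiseless learning algorithms rely on Gaussian elimination, whereas free-fermionic tomography uses only expectation values. General lower bounds for error mitigation [18] concern the number of copies. Our hard families need few copies. Ref. [19] excludes exact fermionic quantum error correction with Gaussian codewords. There is no conflict with Lemma 1, which protects only classical bits against errors that are local on qubits.

The statistical-query argument is the usual one for parities [20]. Proposition 2 exploits a gap between few and many samples, a strategy used for other learning problems in Ref. [21].

## VII. Discussion and open questions

We have shown that, under the stated assumptions, efficient free-fermionic tomography in the Jordan–Wigner encoding does not survive local noise in the worst case. Among fixed invertible single-qubit channels, dephasing is the only exception, up to a unitary. For benchmarking, our results suggest two remedies: a low-weight encoding, or a nondegenerate target together with four-point functions.

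Several questions remain. The sharp threshold uses mixed states. For pure states, our statistical-query bound becomes superpolynomial only when $np/\log^2n\to\infty$. More generally, the exponent lies between order $\sqrt{np}$ and order $np$, and we do not know its true value. Theorems 4 and 5 concern recovery at inverse-polynomial rates, and we have not settled whether Slater determinants are hard at a constant rate. Finally, we have not optimized the polynomial in Theorem 6, and it would be useful to extend that algorithm to unknown noise.

---

# Supplemental material

## S1. Preliminaries

We identify a pure state with its projector. For distributions, $\|\cdot\|_1$ is the $\ell_1$ norm. Gates, channels and arithmetic are implemented to sufficient precision, and we omit the resulting negligible errors. In reductions, a learner is stopped when it exceeds its time bound.

We use Wick's theorem and one standard consequence of it [1]. Given $\Gamma(\sigma)$ for a free-fermionic $\sigma$, the probability of any computational-basis outcome on any subset of qubits can be computed in polynomial time.

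**Lemma S1 (Rounding).** From a real antisymmetric matrix within entrywise distance $\xi$ of $\Gamma(\rho)$, with $\rho$ free-fermionic, one can efficiently compute a free-fermionic $\sigma$ with $\|\sigma-\rho\|_1\le(2n)^{3/2}\xi$.

*Proof.* As in Ref. [3], truncate the singular values at $1$. This is the Frobenius-norm projection onto the convex set of correlation matrices, so the Frobenius error remains at most $2n\xi$. Now use $\|\cdot\|_1\le\sqrt{2n}\,\|\cdot\|_2$ and Eq. (1). ∎

*Proof of Proposition 1.* Applying Lemma S1 to a grid gives an $\varepsilon/10$-net of the free-fermionic states with $(n/\varepsilon)^{O(n^2)}$ elements. Its image under $\mathcal N_n$ is a net for the noisy states.

We use quantum hypothesis selection [22]. Given $L$ known $n$-qubit states, one of which is within $\zeta$ of an unknown state, it selects one within $3.01\zeta+\zeta'$ with high probability, using $\mathrm{poly}(n,\log L,1/\zeta')$ copies. This proves the proposition, and also the claim about separated families. ∎

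For invertible $\mathcal N$ and a single-qubit observable $O$, define
$$\widehat O=(\mathcal N^\dagger)^{-1}(O),\qquad\kappa=\max\{\|\widehat X\|_\infty,\|\widehat Y\|_\infty,\|\widehat Z\|_\infty\}\ge1.$$
The operator $\widehat O$ is Hermitian, and $\widehat I=I$. Applying this map to each factor of a Pauli string $W$ gives
$$\mathrm{Tr}(\widehat W\,\mathcal N_n(\rho))=\mathrm{Tr}(W\rho). \tag{S1}$$
For depolarizing noise, $\kappa=(1-p)^{-1}$.

**Lemma S2 (Compensating the noise).** Suppose that $\|\widehat W\|_\infty\le B$ for all $W=-i\gamma_a\gamma_b$ with $a<b$. Then recovery is possible in time $B^2\,\mathrm{poly}(n,1/\varepsilon)$ with single-qubit measurements.

*Proof.* Measure the factors of $\widehat W$ and multiply the outcomes. By Eq. (S1) and Hoeffding's inequality, $O(B^2\xi^{-2}\log n)$ copies per entry estimate all entries to accuracy $\xi$. Apply Lemma S1. ∎

This proof applies to any encoding of the Majorana operators by Pauli strings. If their weights are $O(\log n)$, then $B=\kappa^{O(\log n)}$.

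**Lemma S3 (From probabilities to the secret).** Let $q\le1/2$. If one can evaluate a distribution $P'$ with $\|P'-P_s\|_1\le q/10$, then $O(k\log k)$ evaluations find $s$ with probability at least $0.99$.

*Proof.* Let $h(x)$ maximize $P'(x,y)$ over $y$. If $h(x)\ne s\cdot x$, then
$$\sum_y|P'(x,y)-P_s(x,y)|\ge\tfrac12\Pr(x).$$
Hence $h$ errs with probability at most $q/5$. Flipping bit $i$ changes $\Pr(x)$ by a factor of at most $1/q$. Therefore $h(x)+h(x+e_i)=s_i$, except with probability at most $q/5+1/5\le0.3$. Take a majority over independent $x$ for each $i$. ∎

**Lemma S4 (Statistical queries).** Consider $L\ge6$ distributions $P_j=(1+\beta f_j)U$, where $U$ is uniform on a Boolean cube, the $f_j$ are distinct nontrivial characters, and $|\beta|\le1$. Let $\Phi$ be a fixed channel. Suppose that states $\omega_j$ satisfy $\|\omega_j-\Phi(P_j)\|_1\le\tau/2$ and have pairwise distances greater than $2\varepsilon$. Then learning $\omega_j$ to accuracy $\varepsilon$ with probability $2/3$ requires at least $\tau^2L/8$ queries of tolerance $\tau$.

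*Proof.* A query $O$ defines a function $g(x)=\mathrm{Tr}(O\,\Phi(|x\rangle\langle x|))$ with $|g|\le1$. By Parseval's identity, $|\mathbb E_U[gf_j]|>\tau/2$ for at most $4/\tau^2$ indices $j$. For all other indices, $\mathbb E_U[g]$ is a valid answer.

Fix the algorithm's randomness, and give this answer whenever it is valid. After $J$ queries, all but $4J/\tau^2$ indices have produced the same transcript. The output on that transcript is correct for at most one index. Averaging over the randomness gives $4J/\tau^2+1\ge2L/3$. ∎

## S2. Local noise as a measurement

*Proof of Lemma 1.* Inserting a qubit in the state $|0\rangle$ adds an empty fermionic mode, because Jordan–Wigner strings act trivially on it. This preserves both classes of states. Insert all new qubits in this way. Then fill the pairs around each island, from the inside outwards.

Let $a<b$ be the sites of the $j$th pair, and set
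$$d^\dagger=\frac{c_a^\dagger+(-1)^{j-1}c_b^\dagger}{\sqrt2}.$$
Both modes are empty, so $d^\dagger$ acts on the current state as $d+d^\dagger$. This is a real unit linear combination of Majorana operators, and hence a free-fermionic unitary. Applying $d^\dagger$ also preserves Slater determinants.

Consider a basis state with $u$ particles to the left of $a$ and with the island in state $|w\rangle$. There are $|w|+j-1$ particles between $a$ and $b$. The operator $d^\dagger$ therefore puts the pair into the state
$$(-1)^u\,\frac{|10\rangle+(-1)^{|w|}|01\rangle}{\sqrt2}.$$
Applying $Z$ to all qubits to the left of $a$ removes the factor $(-1)^u$ and preserves both classes. Repeating these steps implements Eq. (2). ∎

*Proof of Lemma 2.* Dephase the island parities one at a time. Each step changes the current state $\omega'$ by $\Pi_0\omega'\Pi_1+\Pi_1\omega'\Pi_0$, where $\Pi_0,\Pi_1$ are the parity projectors of one island. By the Cauchy–Schwarz inequality, $\|\Pi_0\omega'\Pi_1\|_1\le1/2$.

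Under $V$, the operator $\Pi_0\omega'\Pi_1$ acquires the tensor factor $(|\Psi_0\rangle\langle\Psi_1|)^{\otimes\ell}$. After the noise, this factor has trace norm $\mu^\ell$. Isometries and channels do not increase the trace norm of the remaining factor. Each step thus contributes at most $\mu^\ell$, which proves Eq. (3).

For the second claim, let $\mathcal N^c$ be a complementary channel, and write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For unit vectors $u,v$, Uhlmann's theorem gives
$$\|\mathcal N(|u\rangle\langle v|)\|_1=F\big(\mathcal N^c(u),\mathcal N^c(v)\big). \tag{S2}$$
Indeed, both sides equal the largest overlap of the two dilated vectors under a unitary on the output of $\mathcal N$. The identity also holds with $\mathcal N$ and $\mathcal N^c$ exchanged. Consequently, $A=\mathcal N^c(|0\rangle\langle1|)$ is nonzero whenever $\mathcal N(|0\rangle\langle0|)$ and $\mathcal N(|1\rangle\langle1|)$ are not orthogonal.

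Since $\Psi_0-\Psi_1=|10\rangle\langle01|+|01\rangle\langle10|$, we have
$$(\mathcal N^c\otimes\mathcal N^c)(\Psi_0-\Psi_1)=A^\dagger\otimes A+A\otimes A^\dagger.$$
The trace of this operator against the swap is $2\,\mathrm{Tr}(A^\dagger A)>0$. The two environment states are therefore different, and their fidelity is less than $1$. Equation (S2) for $\mathcal N\otimes\mathcal N$ gives $\mu<1$.

Finally, the diagonal part of $|\Psi_0\rangle\langle\Psi_1|$ has Pauli weight one, and its off-diagonal part has weight two. With $\lambda=1-p$, its image under $\mathcal D_p\otimes\mathcal D_p$ is
$$\frac12\begin{pmatrix}\lambda&-\lambda^2\\ \lambda^2&-\lambda\end{pmatrix}$$
on the span of $|10\rangle$ and $|01\rangle$, and zero elsewhere. The singular values are $(\lambda\pm\lambda^2)/2$, so $\mu=1-p$. ∎

## S3. Hardness for pure states

### A. The hard family

Take $r=k+2$ single-qubit islands, labeled $1,\dots,k,\mathsf y,\mathsf z$. On these qubits, write $g_j=\gamma_{2j-1}$. Let $t(i)=\mathsf y$ if $s_i=1$, and $t(i)=\mathsf z$ otherwise. Choose angles with $\sin^2\phi=q$ and $\sin^2\theta=1/4$, and define
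$$|\chi_s\rangle=\Big(\prod_{i=1}^ke^{\phi\,g_ig_{t(i)}}\Big)e^{\theta\,g_{\mathsf y}g_{\mathsf z}}|0^r\rangle,\qquad|\psi_s\rangle=V|\chi_s\rangle. \tag{S3}$$
Both states are free-fermionic. The second fits on any $n\ge r(2\ell+1)$ qubits.

For $i\ne j$ we have $e^{\phi g_ig_j}=\cos\phi+\sin\phi\,g_ig_j$, and $g_ig_j$ flips bits $i$ and $j$ up to a phase. Different terms in the expansion of Eq. (S3) give different basis states. Measuring $\chi_s$ in the computational basis therefore yields
$$(x,y,z),\qquad (x,y)\sim P_s,\qquad z=|x|+y\bmod2. \tag{S4}$$
In particular, one noisy parity sample suffices to prepare one copy of $\Delta(\chi_s)$, without knowledge of $s$.

**Lemma S5 (Reading the islands).** Let $\mathcal N$ be invertible, and put $\zeta=r\,e^{-\ell/(2\kappa^4)}$. There is an efficient measurement whose outcome distribution on $\mathcal N_n(V\omega V^\dagger)$ is within $\ell_1$ distance $2\zeta$ of the computational-basis distribution of $\omega$, for every $r$-qubit state $\omega$.

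*Proof.* Discard the island qubits. What remains is a mixture, over the computational-basis distribution of $\omega$, of products of noisy pairs. The pairs around an island with value $b$ are in the state $(\mathcal N\otimes\mathcal N)(\Psi_b)$.

Measure $\widehat X\otimes\widehat X$ on each pair. Given the island values, the outcomes are independent, are bounded by $\kappa^2$, and have mean $(-1)^b$. By Hoeffding's inequality, the sign of their average is wrong with probability at most $e^{-\ell/(2\kappa^4)}$. Take a union bound over the islands. ∎

For $q=1/2$ and $s\ne s'$, we have $\|P_s-P_{s'}\|_1=1/2$. Hence
$$\|\mathcal N_n(\psi_s)-\mathcal N_n(\psi_{s'})\|_1\ge\tfrac12-4\zeta. \tag{S5}$$

A good fit need not be close to $\psi_s$. The next lemma shows that it nevertheless has the correct distribution on the islands.

**Lemma S6 (A fit reveals the distribution).** Suppose that $\|\mathcal N_n(\sigma)-\mathcal N_n(\psi_s)\|_1\le\varepsilon$. Let $P'$ be the computational-basis distribution of $\sigma$ on the islands $1,\dots,k,\mathsf y$. Then
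$$\|P'-P_s\|_1\le2\sqrt{2n\kappa^3\varepsilon}+\varepsilon+4\zeta.$$

*Proof.* The range of $V$ is the joint $+1$ eigenspace of at most $n$ commuting Pauli strings of weight at most three. These are $-Z_aZ_b$ and $X_aZ_iX_b$ for each pair $(a,b)$ around island $i$, and $Z_j$ for each unused qubit.

By Eq. (S1), each string has expectation at least $1-\kappa^3\varepsilon$ in $\sigma$. The weight of $\sigma$ outside the range of $V$ is thus at most $n\kappa^3\varepsilon/2$. The gentle measurement lemma gives a state $\omega$ with
$$\|\sigma-V\omega V^\dagger\|_1\le\varepsilon_1:=\sqrt{2n\kappa^3\varepsilon}.$$

Now compare the distributions of $(x,y)$ in turn. The distribution $P'$ is within $\varepsilon_1$ of that of $\omega$. The latter is within $2\zeta$ of the outcome of Lemma S5 on $\mathcal N_n(V\omega V^\dagger)$. This is within $\varepsilon_1+\varepsilon$ of the outcome on $\mathcal N_n(\psi_s)$, which is within $2\zeta$ of $P_s$. ∎

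### B. The reduction

**Proposition S1 (Reduction from LPN).** Let $q=1/2$, and let $n\ge r(2\ell+1)$ be sufficiently large in terms of $\kappa$. Suppose that
$$m\,r\,\mu^\ell\le\tfrac1{10},\qquad\zeta\le\tfrac1{200}.$$
Consider a learner that uses $m$ copies and achieves, on the states $\psi_s$, either fitting with $\varepsilon=n^{-2}$ or recovery with $\varepsilon=1/20$. It can be used to find $s$ from $m$ noisy parity samples, with $m\,\mathrm{poly}(n)$ additional time.

*Proof.* From each sample, prepare the basis state in Eq. (S4), apply $V$, and then apply the noise. By Lemma 2, the resulting $m$ copies are within trace norm $1/10$ of $\mathcal N_n(\psi_s)^{\otimes m}$. The learner therefore succeeds on them with probability at least $2/3-1/20$.

On success, its output $\sigma$ satisfies $\|P'-P_s\|_1\le1/20$. This is immediate for recovery, and follows from Lemma S6 for fitting. Since $\sigma$ is free-fermionic, $P'$ can be evaluated efficiently. Lemma S3 then finds $s$, with total success probability above $1/2$. ∎

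*Proof of Theorem 1.* In case 1, the two output states are orthogonal pure states. Their difference $O$ has norm $1$. The operator $\mathcal N^\dagger(O)$ has diagonal entries $1,-1$ and norm at most $1$, so it equals $Z$. Thus $\|\widehat Z\|_\infty=1$. Each string $-i\gamma_a\gamma_b$ has at most two factors other than $I$ and $Z$, so Lemma S2 applies with $B=\kappa^2$.

After an output unitary, such a channel fixes both basis states. Its Kraus operators are then diagonal, which identifies it as dephasing up to a rotation about $Z$.

In case 2, $\mu<1$ and $\kappa$ are constants. Take $\ell=k$ and $n=(k+2)(2k+1)$. For every polynomial $m$, the hypotheses of Proposition S1 hold for large $k$. A polynomial-time learner would therefore contradict LPN. Equation (S5) shows that the family is separated. ∎

*Proof of Theorem 3.* Here $\mu\le e^{-p}$ and $\kappa\le2$.

For part 1, take
$$k=\lfloor\sqrt{np}/2\rfloor,\qquad\ell=\lceil k/p\rceil,\qquad\tau=2^{-k/4}.$$
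For large $np$, we have $r(2\ell+1)\le n$ and $r\mu^\ell\le\tau/2$, and the bound in Eq. (S5) exceeds $2/5$. Moreover,
$$P_s(x,y)=2^{-k-1}\big(1+\tfrac12(-1)^{y+s\cdot x}\big).$$
Let $\Phi$ be the preparation used in Proposition S1. Lemma S4 shows that $2^{k/2}/8$ queries are necessary. Increasing the tolerance cannot help the algorithm.

For part 2, take $\ell=\lceil C\log(mn)/p\rceil$ with a large constant $C$. For sufficiently small $c$ and $1\le k\le c\,np/\log(mn)$, all hypotheses of Proposition S1 hold. ∎

*Proof of Proposition 2.* Use Eq. (S3) with $q=(\log k)^2/k$, $\ell=k$ and $n=(k+2)(2k+1)$. Simulate the learner's copies from polynomially many samples, as above. Suppose that it outputs a correct circuit. Running this circuit and measuring as in Lemma S5 samples a distribution within $O(n^{-2})$ of $P_s$.

The pairs $(x,y)$ with $|x|\le3\log^2k$ form a set of size $2^{O(\log^3k)}$. By a Chernoff bound, this set has $P_s$-probability $1-k^{-\omega(1)}$. After $2^{O(\log^3k)}$ runs, the empirical distribution is therefore within $O(n^{-2})$ of $P_s$ with high probability. This error is below $q/10$ for large $k$. Lemma S3 finds $s$, contradicting the sparse-equations assumption. ∎

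## S4. The threshold

*Proof of Theorem 2.* Part 1 is Lemma S2 with $B=(1-p)^{-n}\le e^{2np}$. We prove part 2 in three steps.

**The states.** Fix $K\ge2$ and let $\ell=\lfloor n/(2K)\rfloor$. Arrange $K$ windows of $\ell$ qubits along the line, with a buffer of $\ell$ qubits between consecutive windows. Choose a set $S=\{j_1,\dots,j_K\}$ with $j_t$ in window $t$, and put $j_{K+1}=j_1$. Define
$$\rho_S=2^{-n}\prod_{t=1}^K\big(I+i\lambda_t\gamma_{2j_t}\gamma_{2j_{t+1}-1}\big). \tag{S6}$$
Here $\lambda_t=1$ for $t<K$, and $\lambda_K=\pm1/2$. The Majorana pairs are disjoint, so $\rho_S$ is free-fermionic. Choose the sign so that the product of all $K$ nonidentity terms equals $Z_S/2$, where $Z_S=\prod_{j\in S}Z_j$.

Expand Eq. (S6) over subsets $T$ of its factors. The term for $T$ acts as $Z$ on every qubit of buffer $t$ if exactly one of $t$ and $K$ belongs to $T$. Every term other than the empty and the full one therefore has weight at least $\ell$. With $\beta=(1-p)^K/2\ge2^{-K-1}$, we obtain
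$$\big\|\mathcal D_p^{\otimes n}(\rho_S)-2^{-n}(I+\beta Z_S)\big\|_1\le2^Ke^{-p\ell}=n^{-\omega(1)}. \tag{S7}$$
The last equality uses that $K$ is fixed and $np/\log n\to\infty$.

**Statistical queries.** There are $\ell^K$ choices of $S$, and the noisy states have pairwise distances $\beta-o(1)$. For inverse-polynomial $\tau$, Lemma S4 gives a lower bound of $\tau^2\ell^K/8$ queries. Since $K$ is arbitrary, no polynomial number suffices.

**General algorithms.** Take a noisy parity instance of length $k$ whose secret has weight $K-1$, and set $n=2Kk$. Assign each input coordinate independently to one of the first $K-1$ windows, and give it its own position there. Put the label in the last window. With probability at least $e^{-K}$, the relevant coordinates land in different windows. In that case, they and the label form an admissible set $S$.

For each sample, fill all other positions with fresh uniform bits. The resulting state is $2^{-n}(I+Z_S/2)$. Apply the depolarizing noise. By Eq. (S7), polynomially many such copies are within $o(1)$ of copies of $\mathcal D_p^{\otimes n}(\rho_S)$.

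Let $\sigma$ be a successful fit, and let $P'$ be the computational-basis distribution of $\mathcal D_p^{\otimes n}(\sigma)$. The noise multiplies each moment $\langle Z_A\rangle$ by $(1-p)^{|A|}$. By Wick's theorem, $P'$ is thus also the distribution of the free-fermionic state with correlation matrix $(1-p)\Gamma(\sigma)$. It can be evaluated efficiently.

Set $h(x)=\mathrm{sign}(P'(x)-2^{-n})$ and $f_S(x)=(-1)^{\sum_{j\in S}x_j}$. Wherever $h\ne f_S$, the value $P'(x)$ differs from $2^{-n}(1+\beta f_S(x))$ by at least $\beta2^{-n}$. This happens for an $o(1)$ fraction of the strings. A majority vote over $h(x)h(x+e_j)$ decides whether $j\in S$.

Repeat with $O(e^K)$ random assignments, and select the candidate that best predicts $O(k)$ fresh samples. This finds the secret in time $O_K(k^C)$, where $C$ depends only on the learner. That contradicts the sparse-secrets assumption. ∎

## S5. Slater determinants

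*Proof of Theorem 4.* Given a large $k$, let $a=\min\{\alpha,(1-\alpha)/3\}$, $n=\lceil k^{1/a}\rceil$ and $\ell=\lceil k/p\rceil$. Then $pk\le1$ and $k(2\ell+2)\le n$.

**The states.** Let $M=2^{k+1}$ and $s\in\mathbb Z_M$. Take $2k$ modes with creation operators $a_t^\dagger,b_t^\dagger$, and put $\theta_t=2\pi\,2^{t-1}s/M$. Define
$$|\xi_s\rangle=\prod_{t=1}^k\frac{a_t^\dagger+e^{i\theta_t}b_t^\dagger}{\sqrt2}\,|0\rangle=2^{-k/2}\sum_{x\in\{0,1\}^k}e^{i\theta\cdot x}|x\rangle_L.$$
Here $|x\rangle_L$ is a basis state, up to an efficiently computable sign, in which particle $t$ occupies $b_t$ if $x_t=1$ and $a_t$ otherwise.

Order the modes into the islands $(b_1,a_2),(b_2,a_3),\dots,(b_k,a_1)$. By the proof of Lemma 1, $V|\xi_s\rangle$ is a Slater determinant with disjoint two-site orbitals.

**Simulation.** The parity of island $t$ is $1+x_t+x_{t+1}$, with indices modulo $k$. Two strings have the same island parities exactly when they are equal or complementary. Hence $\Delta(\xi_s)$ is the uniform mixture over $x$ of
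$$\frac{|x\rangle_L+e^{2\pi i\,u(x)s/M}|\bar x\rangle_L}{\sqrt2},\qquad u(x)=\sum_{t=1}^k2^{t-1}(1-2x_t), \tag{S8}$$
where $\bar x$ is the complement of $x$. The map $x\mapsto u(x)$ is an efficiently invertible bijection onto the odd residues modulo $M$.

Fourier transform and measure the second register of a dihedral coset state. As is standard [9], this gives a uniform $u\in\mathbb Z_M$ and the qubit $(|0\rangle+e^{2\pi ius/M}|1\rangle)/\sqrt2$. Keep it if $u$ is odd, compute the corresponding $x$, and map $|0\rangle,|1\rangle$ to $|x\rangle_L,|\bar x\rangle_L$. This prepares $\Delta(\xi_s)$. By Lemma 2, applying $V$ and the noise simulates one noisy copy of $V|\xi_s\rangle$ with error at most $ke^{-k}$.

**Finding the secret.** The encoding only adds particles in other modes and applies $Z$ gates. In $V|\xi_s\rangle$, we therefore have $\langle a_t^\dagger b_t\rangle=\pm e^{i\theta_t}/2$, with known signs.

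Recovery with $\varepsilon=1/10$ determines every $\theta_t$ to within $\arcsin(1/5)<\pi/4$. The angle $\theta_k$ gives $s\bmod4$. Each preceding angle determines one further bit, because its two candidate values differ by $\pi$. A polynomial-time learner would thus find $s$.

**Separation.** Consider the observable
$$T_s=\sum_xe^{2\pi i\,u(x)s/M}\,|\bar x\rangle_L\langle x|_L$$
on the island qubits. It is Hermitian and has norm $1$, since $u(\bar x)=-u(x)$. Every term flips all $2k$ qubits, so the noise multiplies its expectation by $(1-p)^{2k}\ge e^{-4}$.

Before the noise, its expectation in $V|\xi_{s'}\rangle$ is the average of $e^{2\pi iu(s-s')/M}$ over odd $u$. This equals $1$ for $s'=s$, and equals $0$ or $-1$ otherwise. The family is separated. ∎

## S6. Noisy matchgate circuits

*Proof of Theorem 5.* Given a large $k$, set $r=k+2$ and
$$a=\frac{\min\{\alpha,2-\alpha\}}7,\qquad n=\lceil k^{1/a}\rceil,\qquad T=\Big\lfloor\min\Big\{\frac n3,\frac1{k^2p}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac T{4r}\Big\rfloor.$$
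Then $T/k^2\to\infty$, $pT\ell\ge k$ and $rTp\to0$.

**The circuit.** It has three stages, each of depth at most $T$.

1. Prepare $\chi_s$, with $q=1/2$, on the first $r$ qubits. The first gate is $e^{\theta g_{\mathsf y}g_{\mathsf z}}$. The remaining rotations have angle $\pi/4$ and are Clifford gates. Implement each with $O(k)$ fermionic swaps, which equal $\mathrm{SWAP}\cdot\mathrm{CZ}$ and are also Clifford gates. Pad this stage to a depth independent of $s$.
2. Prepare $r\ell$ adjacent ancilla pairs in the state $\Psi_0$, applying a Clifford matchgate to the input $|10\rangle$ of each pair. Route all qubits to their positions in Eq. (2) by a network of fermionic swaps of depth at most $r(2\ell+1)$. As in the proof of Lemma 1, this implements $V$ up to fixed $Z$ gates, which we then undo. This stage does not depend on $s$.
3. Leave all qubits idle for $T$ layers.

The noiseless output is $\psi_s$.

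**Simulation.** Depolarizing noise is a mixture of Pauli errors, and all gates after the first are Clifford. The errors on the first $r$ qubits during stage 1 combine into a Pauli channel $\mathcal L_s$ acting on $\chi_s$. All other errors of stages 1 and 2 combine into a Pauli channel $\mathcal E$ at the end of stage 2. The channel $\mathcal E$ is independent of $s$ and efficiently implementable.

Stage 3 applies depolarizing noise of rate $p'=1-(1-p)^T$. Pauli channels commute, so the noisy output is
$$\mathcal E\circ\mathcal D_{p'}^{\otimes n}\big(V\mathcal L_s(\chi_s)V^\dagger\big).$$
By Lemma 2, inserting $\Delta$ after $\mathcal L_s$ changes this state by at most $re^{-pT\ell}\le re^{-k}$.

The state $\Delta\mathcal L_s(\chi_s)$ describes a string from Eq. (S4) plus an independent flip vector $(f_x,f_y,f_z)$. Since $x$ is uniform, this has the same law as $(x,\ y+f_1,\ z+f_2)$, where $(f_1,f_2)$ is independent of $(x,y,z)$ and
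$$f_1=f_y+s\cdot f_x,\qquad f_2=f_z+|f_x|+s\cdot f_x\pmod2.$$
The only unknown ingredient is thus a distribution on four points.

For a learner using $m$ copies, try each of the $O(m^3)$ distributions in an $\ell_1$ net of radius $1/(20m)$. For each guess, simulate the copies from LPN samples, run the learner, and apply Lemma S3 to its output. Some guess has total simulation error at most $1/10$, and then produces $s$ with probability above $0.6$. Comparing the candidates on $O(k)$ fresh samples selects $s$ with high probability. This contradicts LPN.

**Separation.** With probability at least $1-3rTp=1-o(1)$, no error occurs on the $r$ island qubits, tracked through the routing. Errors on other qubits reach them only through fermionic swaps, and hence only as $Z$ errors. The computational-basis distribution of the islands is therefore within $o(1)$ of Eq. (S4). Distinct noisy outputs have distance at least $1/2-o(1)$. ∎

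## S7. Recovery from four-qubit observables

*Proof of Theorem 6, part 1.* Write $\Gamma=\Gamma(\rho)$. An entry $\Gamma_{ij}$ with $0<j-i\le5$ corresponds to a Pauli string of weight at most four, and we estimate it directly using Eq. (S1). Every other entry above the diagonal lies in some block $B_{ab}$.

**Estimating the minors.** Let $i<i'$ be two row indices of a block $B$, and let $j<j'$ be two of its column indices. Wick's theorem gives
$$\Gamma_{ij}\Gamma_{i'j'}-\Gamma_{ij'}\Gamma_{i'j}=\Gamma_{ii'}\Gamma_{jj'}+\mathrm{Tr}(\rho\,\gamma_i\gamma_{i'}\gamma_j\gamma_{j'}). \tag{S9}$$
Since $i'-i\le2$ and $j'-j\le2$, each of $\gamma_i\gamma_{i'}$ and $\gamma_j\gamma_{j'}$ acts on at most two qubits. All observables on the right therefore have weight at most four.

With $O(\kappa^8n^2\xi^{-2}\log n)$ copies, we estimate all these observables to accuracy $\xi$ with probability at least $2/3$. This gives the cofactor matrix $C=\mathrm{cof}(B)$ of every block, with error $O(\xi)$.

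**Reconstructing the blocks.** For a $3\times3$ matrix, $\det C=(\det B)^2$ and $\mathrm{cof}(C)=(\det B)B$. Hence
$$\frac{\mathrm{cof}(C)}{\sqrt{\det C}}=\pm B. \tag{S10}$$
We have $\|B\|_\infty\le1$ and $|\det B|\ge\nu$. If $\xi\le c\nu^2$ for a small constant $c$, the numerator has error $O(\xi)$ and the denominator has error $O(\xi/\nu)$. Equation (S10) thus gives $\pm B$ with error $O(\xi/\nu^2)$.

**Fixing the signs.** By Hadamard's inequality, every column of every block has norm at least $\nu$. The entries of $B_{a,a+3}$ were measured directly, which fixes its sign. The blocks $B_{ab}$ and $B_{a,b+1}$ share a column, which fixes their relative sign if $\xi\le c\nu^3$. Only signs pass from one block to the next, so errors do not accumulate.

Take $\xi=c\nu^2\min\{\nu,\ \varepsilon n^{-3/2}\}$ and apply Lemma S1. ∎

*Proof of Theorem 6, part 2.* Let $\Gamma_0$ be the correlation matrix before the perturbation, and let $\Gamma=Q\Gamma_0Q^T$.

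**Size of the perturbation.** We have
$$\|H(u)-H(u+\vartheta w)\|_\infty=O(\vartheta|w|/|u|),\qquad\mathbb E\big[|w|/|u|\big]=O(1).$$
Hence $\mathbb E\|Q-I\|_\infty=O(\vartheta)$. The matrix $Q-I$ has rank at most $12$, so $\Gamma-\Gamma_0$ has rank at most $24$. Equation (1) bounds the expected trace-norm change by $O(\vartheta)$.

**Nondegeneracy.** Fix a block and define
$$f=\det B_{ab}(\Gamma)\,\prod_{t=1}^6\big(|u_t|^2\,|u_t+\vartheta w_t|^2\big)^6.$$
This is a polynomial of degree at most $144$ in the $24n$ Gaussian coordinates. We first exhibit a point where $|f|=1$.

Since the state is pure, the normal form of $\Gamma_0$ provides orthonormal vectors $v_1,\dots,v_6$ with $v_i^T\Gamma_0v_{j+3}=\delta_{ij}$ for $i,j\le3$. Six successive plane rotations map these vectors to $e_a,e_{a+1},e_{a+2},e_b,e_{b+1},e_{b+2}$, with each rotation fixing the targets already reached.

Every plane rotation equals $H(u)H(u')$ for some unit vectors $u,u'$. Taking $w=(u'-u)/\vartheta$ for each rotation gives $B_{ab}=I$ and $|f|=1$. All coordinates of this point have magnitude at most $2/\vartheta$.

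Expand $f$ in orthonormal Hermite polynomials. There are $n^{O(1)}$ of degree at most $144$, and each has magnitude $O(\vartheta^{-144})$ at this point. The Cauchy–Schwarz inequality gives
$$\|f\|_{L^2}\ge(\vartheta/n)^{O(1)}.$$

The Carbery–Wright inequality [23] states that a nonzero polynomial of degree at most $d$ in independent standard Gaussians satisfies
$$\Pr\big[|f|\le t\|f\|_{L^2}\big]\le C\,d\,t^{1/d},$$
with a universal constant $C$. Apply it with $t=(c\delta/n^2)^{144}$, and take a union bound over the at most $4n^2$ blocks. With probability at least $1-\delta/2$, every block has $|f|\ge(\vartheta\delta/n)^{O(1)}$.

By Markov's inequality, with probability at least $1-\delta/2$, all twelve squared norms in the definition of $f$ are $O(n/\delta)$. On both events, $|\det B_{ab}|\ge(\vartheta\delta/n)^{O(1)}$ for every block. ∎
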